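# The Exact Disturbance Margin of a Fast Finite-Time Stable Differentiator, and an Extended State Observer on SE(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how large a perturbation the multivariable fast finite-time stable differentiator of Wang, Hamrah, Sanyal and Glauser can reject exactly. Their stability theorem treats the unperturbed error system, with an exponent $p\in\,]1,2[$. We allow $p\in\,]1,2]$ and perturbations in the second channel bounded by $L\|e_1\|^{2\alpha-1}$, where $e_1$ is the output error and $\alpha=p/(3p-2)$. For $p=2$, these are all perturbations bounded by $L$. For positive scalar gains $k_1,k_2$ and every dimension $n\ge2$, global finite-time stability holds if and only if $L<\min_\omega|\alpha k_2-\omega^2+\mathrm ik_1\omega|$. A superlinear injection term gives fixed-time convergence with the same margin. The case $p=2$ yields a closed-form necessary and sufficient gain condition for the unit-vector super-twisting algorithm. It also yields an extended state observer on SE(3) that uses pose and velocity measurements to recover Lipschitz disturbance forces and torques exactly, from every initial estimate, whenever their rates are below the margin.

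## I. Introduction

A rotorcraft flying in turbulent air is subject to forces and torques that change continually and are hard to model. Active disturbance rejection control estimates them with an extended state observer (ESO) and cancels the estimates in the control law. Large observer gains amplify noise, so it is useful to know precisely which rates of change a given set of gains can follow.

Wang et al. [1], [2] construct an ESO on SE(3) from a Hölder-continuous fast finite-time stable (FFTS) differentiator. Their basic result, Theorem 1 of [1], states that the unperturbed differentiator is FFTS. From it they obtain exact estimation of constant disturbances, almost globally in attitude. For time-varying disturbances they obtain convergence to a neighborhood of zero, under a further gain constraint. Wang, Zhao and Quan [3] give an almost globally asymptotically stable disturbance observer on SO(3).

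The differentiator of [1] is modeled on the super-twisting algorithm (STA), which Levant [4] used for exact differentiation. The scalar STA is well understood. Moreno and Osorio [5] introduce Lyapunov functions that are quadratic in transformed coordinates, and Cruz-Zavala et al. [6] obtain fixed-time convergence by adding higher powers. For gains $\lambda_1,\lambda_2$ and perturbation bound $L$, Seeber and Horn [7] prove that $\lambda_2>L$ and $\lambda_1>\sqrt{\lambda_2+L}$ suffice. Necessary and sufficient scalar criteria are given by Seeber and Horn [8] and by Fomichev and Vysotskiy [9]. Zapf et al. [10] certify Lyapunov functions for scalar algorithms by computer.

The unit-vector STA of Nagesh and Edwards [11] has no phase plane in which to follow a worst trajectory. López-Caamal and Moreno [12], Moreno et al. [13], Geromel et al. [14], and Nunes and Hsu [15] give sufficient conditions using quadratic forms in transformed coordinates. Some of these works allow matrix gains or uncertain input matrices, which are not considered here. Aldana-López [16] obtains sufficient gains for a general class of homogeneous systems by convex analysis and numerical optimization. To our knowledge, no necessary and sufficient condition has been published for the multivariable algorithm.

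The contributions of this article are the following.

- Theorem 1 extends Theorem 1 of [1] to the endpoint $p=2$ and to perturbations of size $L\|e_1\|^{2\alpha-1}$. Its condition on $L$ is sufficient in every dimension and necessary for $n\ge2$.
- For $n\ge2$, the unit-vector STA with positive scalar gains is globally finite-time stable under all perturbations bounded by $L$ if and only if $\lambda_2>L$ and $\lambda_1>\sqrt{\lambda_2+L}-\sqrt{\lambda_2-L}$. Any Lyapunov function quadratic in the usual coordinates requires $\sqrt2$ times this lower bound on $\lambda_1$.
- Robustness to bounded measurement noise holds everywhere below the margin, with no additional gain constraint.
- With $p=2$ and measured pose and velocities, we obtain a globally convergent ESO on SE(3). It is exact for all disturbances with given Lipschitz bounds if and only if the gains satisfy the margin condition. It has discontinuous injection terms, but its estimates are continuous in time.

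Section II collects notation and two lemmas. Section III analyzes the differentiator. Section IV formulates the estimation problem, Section V gives the ESO, and Section VI concludes. The appendix contains the construction behind the Lyapunov function.

## II. Preliminaries

Norms are Euclidean. Throughout,
$$p\in\,]1,2],\quad \alpha=\frac{p}{3p-2}\in[\tfrac12,1[,\quad k_1,k_2>0,\quad k_3,k_4\ge0,\quad \beta>1 .$$
For $k>0$ define
$$\Lambda(k)=\min_{\omega\in\mathbb R}|k-\omega^2+\mathrm ik_1\omega|=\begin{cases}k,&k_1^2\ge2k,\\ k_1\sqrt{k-k_1^2/4},&k_1^2<2k,\end{cases}\qquad L^*=\Lambda(\alpha k_2).\tag{1}$$
Squaring shows that, for $L\ge0$,
$$L<\Lambda(k)\iff L<k\ \text{ and }\ k_1>\sqrt{k+L}-\sqrt{k-L}.\tag{2}$$

Stability statements refer to all solutions under all admissible perturbations. An equilibrium is *globally finite-time stable* (FTS) if it is Lyapunov stable and every solution reaches it in finite time. It is *fixed-time stable* if the settling times also have a common bound. It is *FFTS* if a positive definite proper function satisfies (3) below with $\gamma_1>0$.

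**Lemma 1** (Settling time [17], [18]). *Let $V(t)\ge0$ be continuous, $\gamma_1\ge0$ and $\gamma_2>0$. Suppose that on each compact interval where $V>0$, apart from finitely many points, $V$ is locally absolutely continuous and*
$$\dot V\le-\gamma_1V-\gamma_2V^{1/p}\quad\text{a.e.}\tag{3}$$
*Then $V$ is nonincreasing and vanishes for*
$$t\ge\frac{p}{\gamma_1(p-1)}\ln\Big(1+\frac{\gamma_1}{\gamma_2}V(0)^{1-1/p}\Big).$$
*For $\gamma_1=0$, the bound is understood as its limit.*

The exceptional points do not affect the standard proof: one integrates between them and uses continuity.

The next lemma provides the center $a$ and squared radius $Q$ of a family of spheres. Their union will be a level set of the Lyapunov function.

**Lemma 2** (Profile functions). *There are constants $q\in[1,1/\alpha]$, $\bar s\in\,]0,\sqrt2]$, $c_0>0$, and a continuous function $a:[0,\infty[\,\to\mathbb R$ with the following properties. The function $a$ vanishes at $0$, is linear near $0$, and is piecewise $C^1$ with at most one corner $s_0$. Put*
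$$d(s)=k_1s-a(s),\qquad h(s)=k_2s-a'(s)d(s),\qquad Q(s)=2\int_s^{\bar s}h(\sigma)\,\mathrm d\sigma .\tag{4}$$
*Then $h(s)>0$ for $s>0$. For $0<s\le\bar s$, with either one-sided derivative at $s_0$,*
$$a'\ge c_0,\qquad a\ge\beta c_0s,\qquad d\ge c_0s,\tag{5}$$
$$(a-sa')^2\le2sh,\tag{6}$$
$$\alpha^{-1}L^*s\sqrt Q\le Q\min\{a',\,qa/s\}+hd.\tag{7}$$

The appendix proves Lemma 2 by giving $a$ explicitly.

## III. Fast Finite-Time Stable Differentiator with Exact Disturbance Margin

Let $F(r)=r^\alpha+k_3r+k_4r^\beta$. For $x\in\mathbb R^n\setminus\{0\}$ define
$$\phi_1(x)=F(\|x\|)\frac{x}{\|x\|},\qquad \phi_2(x)=F'(\|x\|)\phi_1(x).$$
Set $\phi_1(0)=0$. Set $\phi_2(0)=0$ if $p<2$. If $p=2$, let $\phi_2(0)$ be the closed ball of radius $1/2$, as in Filippov's definition of solutions [19]. We study locally absolutely continuous solutions of
$$\dot e_1=-k_1\phi_1(e_1)+e_2,\qquad \dot e_2\in-k_2\phi_2(e_1)+\delta(t),\tag{8}$$
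where $\delta$ is measurable and
$$\|\delta(t)\|\le L\|e_1(t)\|^{2\alpha-1}\quad\text{a.e.}\tag{9}$$
For $p=2$, condition (9) means $\|\delta(t)\|\le L$. Theorem 1 of [1] is the case $L=0$, $p<2$, $k_3>0$, $k_4=0$.

**Theorem 1.** *Consider (8)–(9), with $L^*$ given by (1).*

*(a) If $L<L^*$, then for every $n\ge1$ there is a continuous, positive definite, proper function $V(e_1,e_2)$ satisfying (3) along all solutions, with*
$$\gamma_1=c_0k_3\Big(1-\frac L{L^*}\Big),\qquad \gamma_2=\frac{c_0}3\Big(1-\frac L{L^*}\Big).$$
*The origin is globally FTS, and it is FFTS if $k_3>0$.*

*(b) If $L<L^*$ and $k_4>0$, the origin is fixed-time stable.*

*(c) If $n\ge2$ and $L\ge L^*$, there are solutions starting arbitrarily close to the origin that never reach it. If $L>L^*$, they can be chosen with $\|e_1\|$ constant and nonzero.*

*In particular, for $n\ge2$ the origin is globally FTS if and only if $L<L^*$.*

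*Proof.* We use the coordinates $\xi=(\phi_1(e_1),e_2)$ of [5], [12], [1]. In place of a quadratic form we use the gauge of an invariant set, a standard device [20]. The set comes from Lemma 2.

*Step 1: the Lyapunov function.* For $Z=(\zeta,y)\in\mathbb R^{2n}$ write
$$s=\|\zeta\|,\qquad u=\zeta/s,\qquad w=y-a(s)u=w_ru+w^\perp,$$
where $w^\perp$ is orthogonal to $u$. Define
$$B(Z)=\tfrac12\|w\|^2-\tfrac12Q(s).$$
Near $\zeta=0$ this is a quadratic polynomial. Hence $B$ is locally Lipschitz, and it is $C^1$ except on $s=s_0$, where it has one-sided gradients. We have
$$\nabla_\zeta B=(h-a'w_r)u-\frac as\,w^\perp,\qquad \nabla_yB=w.\tag{10}$$
The set $\{B\le0\}$ is compact, and $B(0)<0$. On $\Sigma=\{B=0\}$ we have $s\le\bar s$ and $\|w\|^2=Q$, so
$$\nabla B\cdot Z=Q+(a-sa')w_r+sh .$$
By (6), the middle term has modulus at most $\sqrt{2shQ}\le(Q+sh)/\sqrt2$. Therefore
$$0<\tfrac14(Q+sh)\le\nabla B\cdot Z\le2(Q+sh)\quad\text{on }\Sigma.\tag{11}$$
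Every ray from the origin thus meets $\Sigma$ exactly once. Define $W(\xi)>0$ by $\xi/W(\xi)\in\Sigma$, and set $W(0)=0$.

The function $W$ is positively homogeneous of degree one and comparable to $\|\xi\|$. It is locally Lipschitz, because $B$ is Lipschitz near $\Sigma$ and, by (11), increases there at a uniform rate along rays. Put $V=W^2$.

*Step 2: the derivative where $e_1\ne0$.* Let $r=\|e_1\|$, $Z=\xi/W$, and
$$\chi=\frac{F(r)}{rF'(r)}\in\Big[\frac1\beta,\frac1\alpha\Big].$$
The Jacobian of $\phi_1$ has radial eigenvalue $F'$ and tangential eigenvalue $F/r$. Hence (8) gives
$$\dot\xi=F'(r)\,W X,\qquad X=\big((w_r-d)u+\chi w^\perp,\ -k_2su+\varepsilon\big),$$
where $\varepsilon=\delta/(F'W)$. Since $r^{2\alpha-1}\le F^2/r$ and $F=sW$, condition (9) gives $\|\varepsilon\|\le\chi Ls$.

Differentiating $B(Z(t))=0$ yields, almost everywhere,
$$\dot W=\frac{\nabla B(Z)\cdot\dot\xi}{\nabla B(Z)\cdot Z}.\tag{12}$$
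At almost every time with $s=s_0$ we have $\dot s=0$, so either one-sided gradient may be used there.

In $\nabla B\cdot X$, the term $w_r(h+a'd-k_2s)$ vanishes by (4). What remains is
$$\nabla B\cdot X=-a'w_r^2-\chi\frac as\|w^\perp\|^2-hd+w\cdot\varepsilon\le-M+\chi Ls\sqrt Q,$$
where $M=Q\min\{a',\chi a/s\}+hd$.

Multiply (7) by $\alpha\chi$. Since $\alpha\chi\le1$ and $\alpha q\le1$, this gives $\chi L^*s\sqrt Q\le M$. Also, $M\ge c_0(Q+sh)$ by (5). Combining these bounds with (11) and (12), we obtain
$$\dot W\le-\gamma F'(r)W,\qquad \gamma=\frac{c_0}2\Big(1-\frac L{L^*}\Big).\tag{13}$$

*Step 3: proof of (a).* From $r^\alpha\le F(r)\le\sqrt2\,W$ we get
$$F'(r)\ge k_3+\alpha r^{\alpha-1}\ge k_3+\alpha(2V)^{1/p-1}\ge k_3+\tfrac13V^{1/p-1}.$$
Thus (13) implies (3) wherever $e_1\neq0$. The function $e_1$ is $C^1$, and at a time with $e_1=0$ and $V>0$ we have $\dot e_1=e_2\ne0$. Such times are therefore isolated, and Lemma 1 applies.

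*Step 4: proof of (b).* Below, $C$ denotes constants independent of the solution. By (8), (9) and $rF'\le\beta F$,
$$\frac{\mathrm d}{\mathrm dt}(e_1\cdot e_2)\ge\tfrac12\|e_2\|^2-\big(\tfrac12k_1^2+\beta k_2+L\big)F^2 .$$
As $W^2\le C(F^2+\|e_2\|^2)$, there are constants $C_1,C_2>0$ such that
$$W^2\le C_1\frac{\mathrm d}{\mathrm dt}(e_1\cdot e_2)+C_2F^2.\tag{14}$$

Let $I$ be a time interval on which $\lambda/2\le W\le\lambda$. By (13), $\int_IF'\,\mathrm dt\le(\ln2)/\gamma$. Since $k_4>0$, we have $r\le C\lambda^{1/\beta}$ on $I$, and hence
$$|e_1\cdot e_2|\le C\lambda^{1+1/\beta},\qquad F^2\le2rFF'\le C\lambda^{1+1/\beta}F'.$$
Integrating (14) gives $|I|\le C\lambda^{1/\beta-1}$. These bounds are summable over $\lambda=2^j$, $j\ge1$. So the time needed to reach $W\le1$ is uniformly bounded, and (a) bounds the remaining time.

*Step 5: proof of (c).* Identify a plane in $\mathbb R^n$ with $\mathbb C$. Let
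$$\omega=\sqrt{\max\{\alpha k_2-k_1^2/2,\,0\}},\qquad \Delta=\alpha k_2-\omega^2+\mathrm ik_1\omega .$$
Then $|\Delta|=L^*$ and $\operatorname{Re}\Delta>0$. For $\eta\ge0$ and $r_0>0$ put
$$e_1=r\,\mathrm e^{\mathrm i\vartheta},\qquad r=r_0\mathrm e^{-\eta t},\qquad \dot\vartheta=\omega r^{\alpha-1},$$
and define $e_2$ and $\delta$ by the two equations in (8). With $Y(r)=k_1F-\eta r+\mathrm i\omega r^\alpha$, this gives
$$e_2=Y\mathrm e^{\mathrm i\vartheta},\qquad \delta=\big(-\eta rY'+\mathrm i\omega r^{\alpha-1}Y+k_2FF'\big)\mathrm e^{\mathrm i\vartheta}.$$
For fixed $\eta$, as $r\to0$,
$$\frac{\delta\,\mathrm e^{-\mathrm i\vartheta}}{r^{2\alpha-1}}=\Delta+r^{1-\alpha}(z_0-\eta z_1)+o(r^{1-\alpha}),\tag{15}$$
where $z_0=k_3\big((1+\alpha)k_2+\mathrm ik_1\omega\big)$ and $z_1=\alpha k_1+\mathrm i(1+\alpha)\omega$. Moreover,
$$\operatorname{Re}(\bar\Delta z_1)=\alpha k_1\operatorname{Re}\Delta+(1+\alpha)k_1\omega^2>0 .$$

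Choose $\eta$ so large that $\operatorname{Re}\big(\bar\Delta(z_0-\eta z_1)\big)<0$. Then (15) has modulus less than $L^*$ for all small $r$. For every small $r_0$, we obtain a solution that satisfies (9) for all $t\ge0$ and never reaches the origin. If $L>L^*$, the choice $\eta=0$ also satisfies (9) for small $r_0$, and then $\|e_1\|\equiv r_0$. ∎

**Corollary 1** (Unit-vector STA). *Let $n\ge2$ and $\lambda_1,\lambda_2>0$. The origin of*
$$\dot x=-\lambda_1\frac{x}{\|x\|^{1/2}}+y,\qquad \dot y=-\lambda_2\frac x{\|x\|}+\delta,\qquad\|\delta\|\le L,$$
*is globally FTS if and only if*
$$\lambda_2>L\quad\text{and}\quad\lambda_1>\sqrt{\lambda_2+L}-\sqrt{\lambda_2-L}.$$
*For $n=1$ this condition is sufficient.*

*Proof.* Apply Theorem 1 and (2) with $p=2$, $k_3=k_4=0$, $k_1=\lambda_1$ and $k_2=2\lambda_2$. ∎

**Corollary 2** (Noise robustness). *Let $L<L^*$. In (8), replace $\phi_j(e_1)$ by $\phi_j(e_1+\mu)$, where $\mu$ is measurable and $\|\mu\|\le\bar\mu\le1$, and keep (9). There is a constant $C$, independent of $\bar\mu$ and of the solution, such that after a finite time*
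$$\|e_1\|\le C\bar\mu,\qquad\|e_2\|\le C\bar\mu^\alpha .$$

*Proof.* We may assume $\bar\mu>0$. Put $\Delta_j=\phi_j(e_1)-\phi_j(e_1+\mu)$. The Jacobian of $\phi_1$ has norm at most $2F'$, and $\|\nabla B\|/(\nabla B\cdot Z)$ is bounded on $\Sigma$. For $e_1\ne0$, Step 2 therefore gives
$$\dot W\le F'(r)\,(-\gamma W+C_3E),\qquad E=\|\Delta_1\|+\|\Delta_2\|/F'(r).$$

Let $K\ge2$, and suppose first that $r\ge K\bar\mu$. Both $F$ and $FF'$ are positive combinations of powers. On the segment from $e_1$ to $e_1+\mu$, the Jacobians of $\phi_1$ and $\phi_2$ are therefore bounded by $CF(r)/r$ and $CF(r)F'(r)/r$, with $C$ independent of $K$. Hence $E\le CW/K$. Fix $K$ so large that $C_3E\le\gamma W/2$ in this case.

If $r<K\bar\mu$, then $\|\Delta_1\|\le C\bar\mu^\alpha$, $\|\Delta_2\|\le C\bar\mu^{2\alpha-1}$ and $1/F'\le2r^{1-\alpha}$. Hence $E\le C\bar\mu^\alpha$.

For a large $C_4$, it follows that $\dot W\le-\gamma F'W/2$ whenever $W>C_4\bar\mu^\alpha$ and $e_1\ne0$. Enlarge $C_4$ so that $\|e_2(t_0)\|>k_1F(2\bar\mu)$ at every zero $t_0$ of $e_1$ in this region. Then $\dot e_1\cdot e_2(t_0)>0$ a.e. near $t_0$, so the zero is isolated. As in Step 3, $W$ enters $[0,C_4\bar\mu^\alpha]$ in finite time and stays there. The bounds follow from $r^\alpha\le\sqrt2\,W$ and $\|e_2\|\le CW$. ∎

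The next result shows what is lost by using quadratic forms.

**Proposition 1** (Limit of quadratic Lyapunov functions). *Suppose that $\mathcal P\succ0$ and that $\xi^{\mathsf T}\mathcal P\xi$ is nonincreasing along all solutions of (8)–(9). Then $L\le\alpha k_2$ and*
$$k_1\ge\alpha^{-1/2}\big(\sqrt{\alpha k_2+L}-\sqrt{\alpha k_2-L}\big).$$

*Proof.* Restrict $e_1,e_2,\delta$ to one line, and normalize the restricted form to $p_1\xi_1^2-2p_2\xi_1\xi_2+\xi_2^2$. Take the extreme values of $\delta$ in (9), divide the derivative by $F'$, and let $\xi\to0$ along rays. Since $r^{2\alpha-1}/(FF')\to1/\alpha$, the form
$$(k_1p_1-kp_2)\xi_1^2+(k-p_1-k_1p_2)\xi_1\xi_2+p_2\xi_2^2$$
is nonnegative for $k=k_2\pm L/\alpha$. Its discriminant is therefore nonpositive:
$$k^2-2k(p_1+k_1p_2-2p_2^2)+(p_1-k_1p_2)^2\le0 .$$
Both values of $k$ lie between the roots $k_-\le k_+$ of this polynomial. The roots are nonnegative, because $k_+\ge k_2>0$ and their product is a square. Finally,
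$$\big(\sqrt{k_+}-\sqrt{k_-}\big)^2=2(p_1+k_1p_2-2p_2^2)-2|p_1-k_1p_2|\le4p_2(k_1-p_2)\le k_1^2 .$$
Both assertions follow. ∎

**Remark 1.** Compared with (2), quadratic forms lose at least the factor $\alpha^{-1/2}$ in $k_1$, which is $\sqrt2$ for the STA. Consider the standard tuning $\lambda_1=1.5\sqrt L$, $\lambda_2=1.1L$. The threshold of Corollary 1 is about $1.133\sqrt L$, so this tuning is valid in every dimension. A quadratic form requires $\lambda_1>1.6\sqrt L$ and cannot certify it. The scalar case of this tuning was proved in [7].

## IV. Problem Formulation

### A. System kinematics and dynamics

We use the vehicle model of [1]. The pose is $(b,R)\in\mathrm{SE}(3)$, the inertial velocity is $v$, and the body angular velocity is $\Omega$:
$$\begin{aligned}\dot b&=v,& m\dot v&=mg\mathbf e_3-fR\mathbf e_3+\varphi_D,\\ \dot R&=R\Omega^\times,& J\dot\Omega&=J\Omega\times\Omega+\tau+\tau_D .\end{aligned}\tag{16}$$
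Here $g$ is the gravitational acceleration, $\mathbf e_3=(0,0,1)^{\mathsf T}$, and $x^\times y=x\times y$. The mass $m$, the inertia $J$, and the locally integrable thrust $f$ and torque $\tau$ are known. As in [1], the state $(b,R,v,\Omega)$ is measured. We consider motions defined for all $t\ge0$.

The disturbances are unknown Lipschitz functions of time, with
$$\|\dot\varphi_D\|\le L_t,\qquad\|\dot\tau_D\|\le L_a\quad\text{a.e.}\tag{17}$$
Neither the disturbances nor the velocities need be bounded.

### B. ESO estimates and errors

Hats denote estimates, with $\widehat R\in\mathrm{SO}(3)$ and $\widehat\Omega$ expressed in the body frame. The errors are
$$e_b=b-\widehat b,\quad e_v=v-\widehat v,\quad e_\varphi=\varphi_D-\widehat\varphi_D,$$
$$E_R=\widehat R^{\mathsf T}R,\quad e_\Omega=\Omega-\widehat\Omega,\quad e_\tau=\tau_D-\widehat\tau_D .$$
Write $E_R=\exp(e_R^\times)$ with $\Phi=\|e_R\|\le\pi$. At $\Phi=\pi$, either choice of $e_R$ is allowed.

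## V. Exact Extended State Observer on SE(3)

In this section $p=2$ and $n=3$. For positive gains $k_{t1},k_{t2},\kappa_t$, the translational ESO is
$$\begin{aligned}\dot{\widehat b}&=v+\kappa_t\phi_1(e_b),\\ m\dot{\widehat v}&=mg\mathbf e_3-fR\mathbf e_3+\widehat\varphi_D+k_{t1}\phi_1(me_v),\\ \dot{\widehat\varphi}_D&\in k_{t2}\phi_2(me_v).\end{aligned}\tag{18}$$
For positive gains $k_{a1},k_{a2},\kappa_a$, the rotational ESO is
$$\begin{aligned}\dot{\widehat R}&=\widehat R\,\big[E_R\big(\Omega+\kappa_a\phi_1(e_R)\big)\big]^\times,\\ J\dot{\widehat\Omega}&=J\Omega\times\Omega+\tau+\widehat\tau_D+k_{a1}\phi_1(Je_\Omega),\\ \dot{\widehat\tau}_D&\in k_{a2}\phi_2(Je_\Omega).\end{aligned}\tag{19}$$
Solutions are locally absolutely continuous and satisfy these relations a.e. The equation for $\widehat R$ is not convexified at $\Phi=\pi$. In contrast to [1], the pose errors do not enter the disturbance estimates.

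**Theorem 2.** *The zero-error state of (18)–(19), with $E_R=I$, is globally FTS for all disturbances satisfying (17) if and only if, for both $j=t$ and $j=a$,*
$$k_{j2}>2L_j,\qquad k_{j1}>\sqrt{k_{j2}/2+L_j}-\sqrt{k_{j2}/2-L_j}.\tag{20}$$
*Under (20), it is FFTS if $k_3>0$ and fixed-time stable if $k_4>0$.*

*Proof.* By (16), the pairs $(me_v,e_\varphi)$ and $(Je_\Omega,e_\tau)$ satisfy (8), with $\delta=\dot\varphi_D$ and $\delta=\dot\tau_D$ respectively. By (2), condition (20) is the condition $L<L^*$ for these two systems.

Suppose (20) fails for one pair. Take the disturbance to be an integral of the perturbation in Theorem 1(c), and choose the initial estimates to match that solution. The errors then never vanish. This proves necessity.

Now assume (20), and let $V_t,V_a$ be the functions from Theorem 1(a). The pose errors satisfy
$$\dot e_b=-\kappa_t\phi_1(e_b),\qquad\dot E_R=-\kappa_aE_R\,\phi_1(e_R)^\times .$$
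The second equation has a solution from every initial attitude, given by a rotation about a fixed axis.

Along any solution, $\Phi$ is locally absolutely continuous, and $\dot\Phi=-\kappa_aF(\Phi)$ a.e. on $\{\Phi<\pi\}$. To treat $\Phi=\pi$, lift $E_R$ to a unit quaternion with scalar part $q_0$. On $\{\Phi=\pi\}=\{q_0=0\}$, the equation gives $|\dot q_0|=\kappa_aF(\pi)/2$ a.e. But the derivative of an absolutely continuous function vanishes a.e. on a level set. This set of times therefore has measure zero. Consequently,
$$\frac{\mathrm d}{\mathrm dt}\|e_b\|=-\kappa_tF(\|e_b\|),\qquad\dot\Phi=-\kappa_aF(\Phi)\quad\text{a.e.}\tag{21}$$

Put $U=V_t+V_a+\|e_b\|+\Phi$. Theorem 1(a), (21) and subadditivity of the square root give
$$\dot U\le-\Gamma\big(k_3U+U^{1/2}\big)$$
for some $\Gamma>0$. Lemma 1 gives global FTS, and FFTS when $k_3>0$. If $k_4>0$, then $\int_0^\infty\mathrm dr/F(r)<\infty$. The settling times in (21) are then uniformly bounded, and Theorem 1(b) bounds the others. ∎

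**Remark 2** (Assigning the settling time). Let $(e_1,e_2)$ solve (8) with gains $(\lambda k_1,\lambda^2k_2)$, where $\lambda\ge1$. Then $(e_1(t/\lambda),e_2(t/\lambda)/\lambda)$ solves it with gains $(k_1,k_2)$ and a smaller perturbation. Scaling $\kappa_t,\kappa_a$ by $\lambda$ as well therefore divides the fixed-time bound in Theorem 2 by $\lambda$.

**Remark 3** (The discontinuities). If a solution of (8) rests at the origin, then $\delta\in k_2\phi_2(0)$ a.e. Exact estimation of a varying disturbance is thus impossible for $p<2$. At $p=2$, the discontinuous term is integrated, so $\widehat\varphi_D$ and $\widehat\tau_D$ are locally Lipschitz in time.

The discontinuity at $\Phi=\pi$ reflects the topological obstruction of [21], and we claim no noise robustness for $\widehat R$ there. It has no effect on the disturbance estimates.

## VI. Conclusion

In dimension at least two, the differentiator (8) has the exact margin $L^*=\Lambda(\alpha k_2)$ against the perturbations (9). The margin does not depend on the dimension or on the linear and superlinear injection terms. At $p=2$ it gives the complete scalar-gain region of the unit-vector STA, and an ESO on SE(3) that is exact for Lipschitz disturbances below the margin. The results concern continuous-time estimation. Matrix gains, sampled implementations, and tracking control of the underactuated vehicle remain to be studied.

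## Appendix: Proof of Lemma 2

### A. The case $k_1^2\ge2k_2$

Choose $\ell\in\,]0,k_1[$ with $2\ell(k_1-\ell)=k_2$. Take $a=\ell s$ and $q=\bar s=1$. Then $d=(k_1-\ell)s$, $h=k_2s/2$ and $L^*=\alpha k_2$. Properties (5) and (6) are immediate. Property (7) follows from the arithmetic–geometric mean inequality:
$$\ell Q+\tfrac12k_2(k_1-\ell)s^2\ge k_2s\sqrt Q .$$

### B. The case $k_1^2<2k_2$

For $\ell>0$, replacing $(k_1,k_2,a)$ by $(k_1/\ell,k_2/\ell^2,a/\ell)$ divides $d$ by $\ell$ and divides $h,Q,L^*$ by $\ell^2$. This preserves the assertions, apart from the value of $c_0$. We may therefore assume $k_1=2$. Put
$$q=\min\{1/\alpha,\,k_2/2\}\in\,]1,2],\qquad\rho=\sqrt{k_2/q-1}\ge1 .$$
Both branches of (1) give
$$k_2=q(\rho^2+1),\qquad\alpha^{-1}L^*=2q\rho .$$
Let $N(s)=\sqrt{1+q-qs^2}$, so that $N'=-qs/N$. On $[0,1]$ define
$$a_*(s)=\frac1{N(s)}\Big[1-2q\int_s^1\sigma\Big(1-\frac\sigma{N(\sigma)}\Big)\mathrm d\sigma\Big],\qquad a_-(s)=\frac{2s^2}{N(s)+s}.$$
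Both functions equal $1$ at $s=1$. Differentiation gives
$$N^2a_*'=qs\,(2N-2s+a_*),\qquad a_*'(1)=q.\tag{22}$$

*Step 1: $a_*\ge a_-$ on $[0,1]$, and $a_*(0)>0$.* The variable $z=s/N$ increases from $0$ to $1$, and
$$s^2=\frac{(1+q)z^2}{1+qz^2},\qquad \mathrm d(s^2)=\frac{2(1+q)z}{(1+qz^2)^2}\,\mathrm dz .$$
Since $Na_-=2s^2/(1+z)$, we have
$$\mathrm d(Na_-)=\frac{2+z-qz^3}{(1+z)^2}\,\mathrm d(s^2),\qquad \mathrm d(Na_*)=q(1-z)\,\mathrm d(s^2).$$
The first coefficient minus the second is
$$\frac{2+z-q(1+z-z^2)}{(1+z)^2}\ge\frac{z(2z-1)}{(1+z)^2},$$
because $q\le2$. Integrating up to $s=1$ gives
$$N(a_*-a_-)\ge2(1+q)\int_z^1(2x-1)G(x)^2\,\mathrm dx,\qquad G(x)=\frac{x}{(1+x)(1+qx^2)} .$$
For $z\ge1/2$ the integral is nonnegative. For $z<1/2$ it is at least
$$\int_0^1(2x-1)G(x)^2\,\mathrm dx=\int_0^{1/2}(1-2x)\big[G(1-x)^2-G(x)^2\big]\mathrm dx .$$
This is positive, since for $0<x<1/2$,
$$\frac1{G(x)}-\frac1{G(1-x)}=(1-2x)\Big[\frac1{x(1-x)}-2q\Big]>0 .$$

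*Step 2: definition of $a$.* The function $D=N(a_*-s)$ satisfies
$$D(0)>0,\qquad D(1)=0,\qquad D'=N\big[q-1-q(1-z)^2\big].$$
It first decreases strictly and then increases strictly. Hence it has exactly one zero $s_0\in\,]0,1[$. Moreover, $D'<0$ on $[0,s_0]$ and $D\le0$ on $[s_0,1]$. Define
$$a(s)=\begin{cases}s,&0\le s\le s_0,\\ a_*(s),&s_0\le s\le1,\\ s^q,&s\ge1 .\end{cases}$$
By (22), $a$ is $C^1$ at $s=1$. On $[0,1]$ we have $N\ge s$, and so $a_-\le a\le s$.

*Step 3: bounds on $h$ and $Q$.* Put $A_1=a'/(qs)$ and $A_2=a/s^2$. On the three pieces, $A_1d$ equals
$$1/q,\qquad1-(1-d/N)^2,\qquad1-(1-s^{q-1})^2,$$
respectively. Thus $A_1d\le1$, and
$$h=qs(\rho^2+1-A_1d)\ge q\rho^2s .\tag{23}$$
Choose $\bar s>1$ so that $Q(1)=\rho^2$. By (23), $\bar s^2\le1+1/q<2$, so $N$ is defined on $[0,\bar s]$. Integrating (23) also gives
$$\sqrt Q\ge\rho N\ \text{ on }[0,1],\qquad\sqrt Q\le\rho N\ \text{ on }[1,\bar s].\tag{24}$$
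On $[0,\bar s]$ we have $a\le\sqrt2\,s$, and hence $d\ge(2-\sqrt2)s$.

*Step 4: for $j=1,2$ and $0<s\le\bar s$,*
$$A_jN^2+d\ge2N.\tag{25}$$
For $j=2$, use the identity
$$A_2N^2+d-2N=(N-s)\big[A_2(N+s)-2\big].$$
If $s\le1$, both factors are nonnegative, because $a\ge a_-$. If $s\ge1$, then $N\le s$, $A_2=s^{q-2}\le1$ and $N^2+s^2\le2$. Hence $N+s\le2$, and both factors are nonpositive.

For $j=1$ and $s\le s_0$, the left side of (25) minus the right side is $-ND'/(qs)>0$. On $[s_0,1]$ there is equality by (22). For $s\ge1$ we have $A_1=A_2$.

*Step 5: proof of (7).* For $s\le1$,
$$d\le2s-a_-=\frac{2sN}{N+s}\le N,$$
so (25) implies $A_jN\ge1$. For $s\ge1$ we have $0<A_j\le1$ and $N\le1$, so $A_jN\le1$. By (24), in both cases $\rho N$ lies between $\sqrt Q$ and $\rho/A_j$. The latter is the minimizer of the parabola $x\mapsto A_jx^2-2\rho x$. Therefore
$$A_jQ-2\rho\sqrt Q+\rho^2d\ge\rho^2\big(A_jN^2-2N+d\big)\ge0,\qquad j=1,2 .$$
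Multiplying by $qs$ and using (23) gives (7).

*Step 6: proof of (5) and (6).* On $[s_0,1]$, the bound $A_j\ge1/N$ shows that $a'$ and $a/s$ are at least $s_0/\sqrt3$. On the other two pieces they are at least $1$. Together with the bound on $d$ in Step 3, this gives (5) for a small $c_0>0$.

On $[s_0,1]$, (25) is an equality for $j=1$, so $A_1\le A_2$. Thus $0<sa'\le qa\le2a$ there, and the same holds directly on the other pieces. Using (23),
$$(a-sa')^2\le a^2\le2s^2\le2sh,$$
which is (6). ∎

## References

[1] N. Wang, R. Hamrah, A. K. Sanyal, and M. N. Glauser, "Geometric active disturbance rejection control of rotorcraft on SE(3) with fast finite-time stability," arXiv:2306.08090, 2023.

[2] N. Wang, R. Hamrah, A. K. Sanyal, and M. N. Glauser, "Geometric extended state observer on TSE(3) with fast finite-time stability: Theory and validation on a multi-rotor vehicle," *Aerosp. Sci. Technol.*, vol. 155, 109596, 2024.

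[3] S. Wang, H. Zhao, and Q. Quan, "GOB: Geometric observer on SO(3) for disturbance observation," 2025.

[4] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, 1998.

[5] J. A. Moreno and M. Osorio, "Strict Lyapunov functions for the super-twisting algorithm," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[6] E. Cruz-Zavala, J. A. Moreno, and L. Fridman, "Uniform robust exact differentiator," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[7] R. Seeber and M. Horn, "Stability proof for a well-established super-twisting parameter setting," *Automatica*, vol. 84, 2017.

[8] R. Seeber and M. Horn, "Necessary and sufficient stability criterion for the super-twisting algorithm," in *Proc. Int. Workshop on Variable Structure Systems*, 2018.

[9] V. V. Fomichev and A. O. Vysotskiy, "Stability criterion and sharp estimates for the 'super-twisting' algorithm," *Differ. Uravn.*, vol. 59, pp. 252–256, 2023.

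[10] M. Zapf, J. A. Moreno, and M. Horn, "Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms," arXiv:2612.02656, 2026.

[11] I. Nagesh and C. Edwards, "A multivariable super-twisting sliding mode approach," *Automatica*, vol. 50, 2014.

[12] F. López-Caamal and J. A. Moreno, "Generalised multivariable supertwisting algorithm," *Int. J. Robust Nonlinear Control*, vol. 29, 2019.

[13] J. A. Moreno, H. Ríos, L. Ovalle, and L. Fridman, "Multivariable super-twisting algorithm for systems with uncertain input matrix and perturbations," *IEEE Trans. Autom. Control*, vol. 67, pp. 6716–6722, 2022.

[14] J. C. Geromel, L. Hsu, and E. V. L. Nunes, "On multivariable super-twisting algorithm reaching time assessment," *IEEE Trans. Autom. Control*, vol. 69, pp. 7972–7979, 2024.

[15] E. V. L. Nunes and L. Hsu, "Householder-based design of multivariable super-twisting algorithm," arXiv:2612.10115, 2026.

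[16] R. Aldana-López, "Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

[17] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[18] S. Yu, X. Yu, B. Shirinzadeh, and Z. Man, "Continuous finite-time control for robotic manipulators with terminal sliding mode," *Automatica*, vol. 41, 2005.

[19] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[20] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.

[21] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.
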